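\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tg}{\tilde\gamma}

\title{Inverse Reinforcement Learning without a Noise Model:\\ Hidden State Identifies the Reward and the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To recover an unrestricted reward from behavior, inverse reinforcement learning fixes a discount factor and a distribution of choice shocks. A classical theorem says that neither can be learned from the data. We show that this impossibility depends on the shocks being independent over time. When they have a persistent hidden component, trajectories from one environment can identify the discount factor and the whole normalized reward, up to scale and action constants. Uniqueness holds against every additive model of the unobservables. It needs no parametric reward, excluded variable, or special regressor. We work with continuous states of dimension at least two and Gaussian transition noise, under injectivity conditions on the observed and hidden dynamics. With two actions and a generic smooth reward, identification holds if and only if behavior is not Markov. With more actions, a rank condition suffices. For logit choice with Gaussian autoregressive tastes and at least three actions, explicit nondegeneracy conditions replace genericity. The proofs give a consistent estimator that fits no policy, value function, or latent model, and that attains the root-$n$ rate on finite-dimensional reward classes.
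\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) and dynamic discrete choice (DDC) infer an agent's objective from her decisions \citep{rust87,ziebart08,rawat26}. Both usually attribute the randomness in those decisions to independent Gumbel shocks. In that model the policy determines the reward up to potential-based shaping \citep{ng99,cao21}. Van der Laan, Kallus, and Bibaut \citep{vdl25}, extending \citep{hotz93,geng20}, remove the shaping ambiguity by a normalization. Their method, GenPQR, then recovers the reward by a classification followed by regressions.

The recovered reward depends on two inputs that the analyst rarely knows: the shock distribution and the discount factor. The data cannot check them. For any regular shock distribution and any discount factor, some normalized reward reproduces a given Markov policy \citep{rust94,magnac02}. Known remedies restrict the reward or observe further environments. The model also assumes that nothing hidden from the analyst persists over time. Persistent tastes are usually treated as a further obstacle, to be removed before the same two inputs are supplied.

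We show that persistent tastes can make both inputs unnecessary. A wrong reward can be fitted to one policy by distorting the shock distribution. With a persistent hidden state, the same wrong reward must be fitted to one policy for each hidden state. These policies have different continuation values, and the distortions they require are incompatible.

\textbf{Our contributions.}
First, we derive a restriction that holds for every additive model of the unobservables: the conditional mean of a discounted sum of reward gradients is curl-free (Lemma~\ref{lem:curl}). It does not involve the shock distribution.

Second, we prove that this restriction identifies the discount factor and the nonparametric reward, for generic smooth rewards and under a rank condition (Theorem~\ref{thm:generic}). With two actions this gives a dichotomy. If behavior is Markov, every discount factor fits the data. Otherwise the discount factor and the reward are both identified (Corollary~\ref{cor}). Two unobserved types are enough.

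Third, for logit choice with Gaussian autoregressive tastes and at least three actions, we remove genericity (Theorem~\ref{thm:ar}).

Fourth, we turn the restriction into a least-squares estimator of the reward and discount factor (Theorem~\ref{thm:est}).

\subsection{Related Work}

\textbf{Identification with independent shocks.}
The basic negative results are due to Rust \citep{rust94} and Magnac and Thesmar \citep{magnac02}; see \citep{armstrong18,skalse23} for counterparts in IRL. With a known shock distribution, exclusion restrictions identify the discount factor up to a finite set \citep{abbring20}. Liu and Lin \citep{liu26} use variation across dates. An unknown shock distribution has been handled by bounds \citep{norets14}, by exclusion restrictions \citep{blevins14,chen17}, and by linear rewards in binary choice \citep{buchholz21}. Experts with different known dynamics or discount factors remove the shaping ambiguity within the Gumbel model \citep{cao21,rolland22}. We use one environment and treat the reward, discount factor, and shock process as unknown together.

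\textbf{Persistent unobservables.}
Kasahara and Shimotsu \citep{kasahara09} and Hu and Shum \citep{hu12} identify choice probabilities conditional on a hidden state. Lemma~\ref{lem:obs} is in the spirit of their injectivity arguments. Estimators built on such results specify the shock distribution \citep{arcidiacono11,chen26}. Other approaches use logit sufficient statistics \citep{aguirregabiria21}, instruments \citep{berry23}, or large-support regressors in finite-horizon problems \citep{heckman07}. If each hidden type has its own unrestricted reward, the negative results apply type by type. Our substantive assumption is that the hidden state enters utility additively, as the Gumbel shocks do.

\textbf{Integrability and genericity.}
Lemma~\ref{lem:curl} combines two ideas from mechanism design: the dynamic envelope formula \citep{eso07,pavan14} and the integrability of implementable choices \citep{rochet87}. In static choice, integrability has been used for identification by Shi, Shum, and Song \citep{shi18} and Allen and Rehbeck \citep{allen19}. The idea that generic functional forms can replace exclusion restrictions appears in the study of hedonic models \citep{ekeland04}. Our estimation criterion borrows from integrated conditional moment tests \citep{bierens82} and kernel Stein discrepancies \citep{liu16}.

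\section{Problem Setup}

States lie in $\R^d$ with $d\ge2$, and actions lie in $\{0,\dots,m\}$ with $m\ge1$. The dynamics are
\[
s_{t+1}=F_{a_t}(s_t)+\xi_{t+1},\qquad \xi_1,\xi_2,\ldots\ \text{i.i.d.}\ N(0,I),
\]
where each $F_a$ is real analytic and $\|DF_a\|\le1$. A regression of $s_{t+1}$ on $(s_t,a_t)$ identifies $F$. Write $P_ag(s)=\E\,g(F_a(s)+\xi)$. This function is real analytic whenever $g$ is bounded or Lipschitz. The observed history before $s_t$ is $x_t=(s_0,a_0,\dots,s_{t-1},a_{t-1})$. For vectors $z,z'$ we write $z\wedge z'=zz'^\top-z'z^\top$.

Shaping leaves behavior unchanged, so we use the anchor normalization $r_0=0$. Once the discount factor is known, Theorem~1 of \citep{vdl25} converts this to any other statewise affine normalization. A reward is thus a map $r=(r_1,\dots,r_m):\R^d\to\R^m$, and $\nabla r$ is the matrix with rows $\nabla r_a$. Let $\cC^k$ be the space of bounded rewards with bounded continuous derivatives up to order $k$.

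\textbf{Candidate explanations.}
The analyst allows any additive model of the unobservables.

\begin{definition}\label{def:rat}
A pair $(\tilde r,\tg)\in\cC^1\times(0,1)$ \emph{rationalizes} the law of $(s_t,a_t)_{t\ge0}$ if there are
\begin{itemize}[nosep]
\item a random element $\eta$, with $(s_0,\eta)$ independent of the innovations $(\xi_t)$,
\item signals $o_t=O_t(s_0,\eta,a_0,\dots,a_{t-1})$ and a utility $U(a_0,a_1,\dots;\eta)\in[-\infty,\infty)$,
\item a strategy $a_t=\alpha_t(s_0,o_0,\dots,o_t,\xi_1,\dots,\xi_t)$,
\end{itemize}
such that the strategy generates this law and maximizes
\[
\E\Big[\sum_{t\ge0}\tg^t\,\tilde r_{a_t}(s_t)+U(a_0,a_1,\dots;\eta)\Big]
\]
over the strategies that make $U$ integrable.
\end{definition}

The definition covers any shock distribution, any serial correlation, fixed effects correlated with $s_0$, habits, and private learning about tastes.

\textbf{The demonstrator.}
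The data come from an agent with a nonconstant reward $r\in\cC^1$ and discount factor $\gamma\in(0,1)$. She observes a hidden state $h_t$ in a standard Borel space $\cH$. It follows an exogenous stationary Markov chain with kernel $K$ and marginal $\nu$. The initial state $s_0$ may depend on $h_0$ in any way. At date $t$ she also observes a fresh shock $\varepsilon_t\in\R^{m+1}$, whose law depends only on $h_t$, and she receives $r_{a_t}(s_t)+\varepsilon_{t,a_t}$. Subtracting $\max_a\varepsilon_{t,a}$ from this payoff does not affect her choices. For $y\in\R^m$ and $y_0=0$, let
\[
G_h(y)=\E\big[\max_a(y_a+\varepsilon_a)-\max_a\varepsilon_a\mid h\big].
\]
Her value function is the unique bounded solution of
\begin{equation}\label{eq:bellman}
\begin{gathered}
V_h=\gamma P_0W_h+G_h(q_h),\qquad W_h=\int V_{h'}\,K(h,dh'),\\
q_h=r+C_h,\qquad C_{h,a}=\gamma(P_a-P_0)W_h .
\end{gathered}
\end{equation}
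She takes action $a\ge1$ with probability $\pi_a(s,h)=\partial_aG_h(q_h(s))$, and action $0$ with the remaining probability $\pi_0(s,h)$.

Call a nonzero $\beta\in\R^{m+1}$ with $\sum_a\beta_a=0$ a \emph{contrast}, and put $P^\beta=\sum_a\beta_aP_a$.

\begin{assumption}[Actions move the state]\label{as:dyn}
Let $g$ be Lipschitz. If $P^\beta g$ is constant for some contrast $\beta$, then $g$ is affine. If it is constant for every contrast, then $g$ is constant.
\end{assumption}

\begin{assumption}[Hidden state]\label{as:hid}
\emph{(i)} $K$ is injective on $L^2(\nu)$, and the chain is reversible or has finitely many states.
\emph{(ii)} Each $G_h$ is real analytic with positive definite Hessian.
\emph{(iii)} Distinct hidden states have distinct policies $\pi(\cdot,h)$.
\end{assumption}

Part (i) covers permanent types with any distribution, finite chains with an invertible transition matrix, and the autoregression of Theorem~\ref{thm:ar}. Part (ii) covers logit and probit shocks. The next lemma verifies the remaining conditions in standard cases.

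\begin{lemma}[Examples]\label{lem:ex}
Assumption~\ref{as:dyn} holds in each of these cases:
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item $m=1$, $F_0$ is constant (a renewal action), and $DF_1$ is invertible somewhere;
\item $m=1$, for almost every pair of affine maps $F_0,F_1$;
\item $F_a(s)=M_as+b_a$ and the singular-value intervals $[\sigma_{\min}(M_a),\sigma_{\max}(M_a)]$ are disjoint.
\end{enumerate}
Under Assumptions~\ref{as:dyn} and~\ref{as:hid}(ii), part (iii) holds whenever $\cH\subseteq\R^m$ and $\varepsilon_t$ equals $(0,h_t)$ plus i.i.d.\ noise.
\end{lemma}

\textbf{Main problem:}
Let $\cI$ be the set of rationalizing pairs with nonconstant $\tilde r$. Constant rewards are excluded because they can make every strategy optimal. Scale and action constants can be absorbed into $U$. The strongest possible conclusion is therefore
\begin{equation}\label{eq:goal}
\cI=\{(cr+b,\gamma):c>0,\ b\in\R^m\}.
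\end{equation}
Assumption~\ref{as:hid} restricts only the demonstrator. The competing explanations in $\cI$ need not satisfy it.

\section{From no identification to point identification}

\subsection{Markov behavior fits every discount factor}\label{sec:markov}

Suppose $\nu$ is a point mass, so that behavior follows a Markov policy $\pi$. Then $\log\pi$ is bounded and has bounded gradient. For any $\tg$, solve $Q_a=\log\pi_a+\tg P_aQ_0$ and set $\tilde r_a=Q_a-Q_0$. By Theorem~1 of \citep{vdl25}, the pair $(\tilde r,\tg)$ generates $\pi$ under i.i.d.\ Gumbel shocks. Thus every discount factor occurs in $\cI$, and \eqref{eq:goal} fails. This is the classical negative result.

\subsection{A restriction shared by all explanations}

For a candidate $(\tilde r,\tg)$, define the \emph{costate} along a trajectory as the bounded solution of
\begin{equation}\label{eq:costate}
\lambda_t=\nabla\tilde r_{a_t}(s_t)+\tg\,DF_{a_t}(s_t)^\top\lambda_{t+1}.
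\end{equation}
It is the gradient in $s_t$ of the discounted reward, with actions and later innovations held fixed. A vector field is \emph{curl-free} if its distributional Jacobian is symmetric.

\begin{lemma}[Curl-free costates]\label{lem:curl}
If $(\tilde r,\tg)$ rationalizes the data, then $s\mapsto\E[\lambda_t\mid x_t,\,s_t=s]$ is curl-free for every $t\ge1$ and almost every $x_t$.
\end{lemma}

The agent could act as if $\xi_t$ had been moved by a map that preserves its distribution. This would leave $\E U$ unchanged, so it cannot raise her expected reward. The lemma is the first-order condition.

Different histories put different weights on the hidden state. There are enough histories to separate the hidden states.

\begin{lemma}[Histories separate hidden states]\label{lem:obs}
Under Assumption~\ref{as:hid}, let $g$ be bounded and measurable, with $\E[g(h_t)\mid x_t]=0$ almost surely for every $t\ge1$. Then $g=0$ $\nu$-almost everywhere.
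\end{lemma}

The restriction therefore holds for each hidden state separately. To express it, let
\[
\cJ_a\lambda(s,h)=DF_a(s)^\top\int\E\,\lambda(F_a(s)+\xi,h')\,K(h,dh').
\]
For $r^\circ\in\cC^1$, $\tg\in(0,1)$, and $\delta\in\R$, let $\lambda^\circ$ be the unique bounded solution of
\begin{equation}\label{eq:lin}
\lambda^\circ(s,h)=\sum_{a=0}^m\pi_a(s,h)\big\{\nabla r^\circ_a(s)+\delta\,\nabla P_aW_h(s)+\tg\,\cJ_a\lambda^\circ(s,h)\big\}.
\end{equation}
When $\delta=0$, this is the mean costate of the candidate $(r^\circ,\tg)$ given $(s_t,h_t)=(s,h)$. The term in $\delta$ arises from differentiating in the discount factor, which we need for estimation.

\begin{definition}
The model is \emph{rigid} if, whenever $\lambda^\circ(\cdot,h)$ is curl-free for $\nu$-almost every $h$, there is a $c\in\R$ such that
\[
r^\circ-cr\ \text{is constant}\qquad\text{and}\qquad\delta+c(\tg-\gamma)=0 .
\]
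\end{definition}

\begin{lemma}[Rigidity implies identification]\label{lem:rigid}
Under Assumption~\ref{as:hid}, a rigid model satisfies \eqref{eq:goal}.
\end{lemma}

\subsection{Identification for generic rewards}

Write $j^2r(s)=(s,r(s),\nabla r(s),\nabla^2r(s))$, where the last entry is an $m$-tuple of symmetric matrices.

\begin{definition}
A reward $r\in\cC^2$ is \emph{free} if it solves no analytic differential equation of order at most two on any open set. That is, if $\Phi$ is real analytic on a connected open set and $\Phi(j^2r(s))=0$ for all $s$ in a nonempty open set, then $\Phi\equiv0$.
\end{definition}

\begin{lemma}[Free rewards are generic]\label{lem:free}
For $3\le k\le\infty$, the free rewards contain a dense $G_\delta$ subset of $\cC^k$. For $3\le k<\infty$, there is an $r^\dagger\in\cC^k$ such that, for every $r\in\cC^k$, the reward $r+\tau r^\dagger$ is free for all but countably many $\tau\in\R$.
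\end{lemma}

The second statement implies that almost every reward is free in the sense of prevalence \citep{hunt92}. The exceptional set does not depend on the dynamics, the discount factor, or the hidden process.

\begin{theorem}[Nonparametric identification]\label{thm:generic}
Let Assumptions~\ref{as:dyn} and~\ref{as:hid} hold, and let $r$ be free. Suppose that at some state $s$, for all $X_1,\dots,X_m\in\R^d$,
\begin{equation}\label{eq:rank}
\sum_{a=1}^m\nabla\pi_a(s,h)\wedge X_a=0\ \text{ for $\nu$-almost every }h\quad\Longrightarrow\quad X_1=\dots=X_m=0 .
\end{equation}
Then the model is rigid, and $\cI=\{(cr+b,\gamma):c>0,\ b\in\R^m\}$.
\end{theorem}

\textbf{Proof sketch.}
Transition noise makes all continuation values analytic, including those of a competing explanation. A free reward has no analytic relation to them. Its value and derivatives can thus be varied as independent variables in the curl equation, as if the current payoff were an excluded regressor. It follows that the competing reward is locally a function of $(s,r(s))$. Comparing two hidden states forces this function to be affine in $r$. The Bellman equation then determines the discount factor.

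Say that behavior is \emph{Markov} if $\Pr(a_t=a\mid x_t,s_t)$ is a fixed function of $(s_t,a)$ for all $t\ge1$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:dyn} and~\ref{as:hid} hold, and let $r$ be free.
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item With two actions, the following are equivalent: \eqref{eq:goal} holds; $\nu$ is not a point mass; behavior is not Markov.
\item With any number of actions, \eqref{eq:goal} holds if the shocks are i.i.d.\ Gumbel plus permanent intercepts $(0,h)$ whose law has support $\R^m$.
\end{enumerate}
\end{corollary}

By part (a), the reward and discount factor are identified exactly when the data contradict the assumption of i.i.d.\ shocks.

\subsection{Identification without genericity}

Analytic rewards are never free. The next result covers them in a standard model of serial correlation.

\begin{theorem}[Autoregressive tastes]\label{thm:ar}
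Let Assumption~\ref{as:dyn} hold and let $m\ge2$. Let $\varepsilon_t$ equal $(0,h_t)$ plus i.i.d.\ standard Gumbel shocks, where
\[
h_{t+1}=\varrho h_t+\zeta_{t+1},\qquad0<\varrho<1,\qquad\zeta_t\ \text{i.i.d.}\ N(0,\Sigma),\qquad\Sigma\succ0 .
\]
Let $r\in\cC^1$ be any reward such that
\begin{enumerate}[label=\emph{(\roman*)},nosep]
\item $\nabla r$ has rank at least two on a dense connected open set;
\item there is no Lipschitz $\psi$ for which $r_a-(P_a-P_0)\psi$ is constant for every $a$.
\end{enumerate}
Then the model is rigid and \eqref{eq:goal} holds. Under \emph{(i)} alone, every $(\tilde r,\tg)\in\cI$ still has $\tilde r=cr+b$ for some $c\ne0$ and $b\in\R^m$.
\end{theorem}

The rewards excluded by (ii) are the normalized forms of rewards that depend only on the next state. For an example that meets every condition, take $d=m=2$, the maintenance dynamics $F_0=0$, $F_1(s)=s/2$, $F_2(s)=s$, and $r_a(s)=\tanh s^{(a)}$, where $s^{(a)}$ is the $a$th coordinate. Here (ii) holds because $(P_a-P_0)\psi$ is entire and $\tanh$ is not.

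\textbf{Proof sketch.}
The curl is a sum over pairs of actions with exponential weights. For complex $h$ these weights grow much faster than their coefficients, so a theorem of Borel makes each coefficient vanish. The result is a rigidity problem for a finite set of points with prescribed edge directions.

\section{A generic algorithm}

Lemma~\ref{lem:curl} is equivalent to the vanishing of the moments
\[
M_t(\omega)=\E\big[e^{i\omega_x\cdot x_t+i\omega_\xi\cdot\xi_t}\,(\xi_t-i\omega_\xi)\wedge\lambda_t\big],\qquad t\ge1,\quad\omega=(\omega_x,\omega_\xi);
\]
see Appendix~\ref{app:est}. Write $M(\tilde r,\tg)$ for this family. Put $\|M\|^2=\sum_{t\ge1}2^{-t}\,\E_\omega|M_t(\omega)|^2$, where $\omega$ is standard normal and $|\cdot|$ is the Frobenius norm.

\begin{algorithm}[H]
\caption{\textsc{Minimum-Curl Reward Recovery}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$ independent trajectories $(s_t,a_t)_{t=0}^T$, reward class $\cR$, discount set $\Gamma$
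\STATE Fit $\hat F$ by regression and set $\hat\xi_t=s_t-\hat F_{a_{t-1}}(s_{t-1})$
\STATE For a candidate $(\tilde r,\tg)$, run \eqref{eq:costate} backward from $\hat\lambda_{T+1}=0$, using $\hat F$
\STATE Form the sample moments $\hat M_t$ for $t\le T$, and set $\hat M_t=0$ for $t>T$
\ENSURE $(\hat r,\hat\gamma)\in\arg\min_{\cR\times\Gamma}\|\hat M(\tilde r,\tg)\|^2$
\end{algorithmic}
\end{algorithm}

The integral over $\omega$ is Gaussian and has a closed form. The moments are linear in $\tilde r$, so for each $\tg$ the last step is a least-squares problem.

\section{Theoretical Guarantees}

Let $\cR\subset\cC^1$ be compact. To fix location and scale, suppose its members satisfy $\tilde r(0)=0$ and $\ell(\tilde r)=1$ for a fixed linear functional $\ell$. Suppose $\cR$ contains some $r^\star=c_0r+b_0$ with $c_0>0$. Let $\Gamma\subset(0,1)$ be a compact set containing $\gamma$.

\begin{theorem}[Estimation]\label{thm:est}
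Let Assumption~\ref{as:hid} hold, let the model be rigid, and let $\E|s_0|^2<\infty$. Suppose that $\|D\hat F_a\|\le1$ and, for a possibly random $\epsilon_F$,
\[
|\hat F_a(s)-F_a(s)|+\|D\hat F_a(s)-DF_a(s)\|\le\epsilon_F(1+|s|)\qquad\text{for all }s,a.
\]
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item If $n,T\to\infty$ and $\epsilon_F\to0$ in probability, then $(\hat r,\hat\gamma)\to(r^\star,\gamma)$ in probability.
\item If $\cR$ lies in a finite-dimensional space, there is a $\vartheta<1$ such that
\[
\|\hat r-r^\star\|_{\cC^1}+|\hat\gamma-\gamma|=O_P\big(n^{-1/2}+\vartheta^T+\epsilon_F\big).
\]
\end{enumerate}
\end{theorem}

\textbf{Discussion.}
With known dynamics or a root-$n$ estimate of them, trajectories of length $O(\log n)$ give the root-$n$ rate in (b). The constant depends on the instance. We do not prove a rate for infinite-dimensional classes.

\textbf{Comparison to GenPQR.}
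GenPQR needs only one-step transitions and allows arbitrary state spaces. It takes the shock distribution and discount factor as given and assumes no hidden state. Algorithm~\ref{alg} needs trajectories and smooth dynamics. It learns the discount factor and uses no model of the shocks.

\textbf{Conclusion.}
Persistent hidden tastes can supply the information that IRL usually imposes through a noise model and a discount factor. Our results do not cover finite or one-dimensional state spaces, where the curl restriction is empty. They also do not cover actions that only translate the state, since Assumption~\ref{as:dyn} then fails for periodic $g$.

\appendix

\section{The Curl Restriction}

\subsection{Consequences of the Bellman equation}\label{app:facts}

The functions $V_h$ are uniformly bounded, so the $P_aW_h$ are analytic with uniformly bounded gradients. Differentiating \eqref{eq:bellman} and using the symmetry of $\nabla^2G_h$ gives
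\begin{equation}\label{eq:env}
\nabla V_h=\gamma\nabla P_0W_h+\sum_{a\ge1}\pi_a\nabla q_{h,a},\qquad
\sum_{a\ge1}\nabla\pi_a\wedge\nabla q_{h,a}=0 .
\end{equation}
Also $\cJ_a\nabla V=\nabla P_aW$. Hence $\nabla V$ solves \eqref{eq:lin} for $(r^\circ,\tg,\delta)=(r,\gamma,0)$. We use two further facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{It is not the case that $\nabla q_h\equiv0$ for almost every $h$.} Otherwise \eqref{eq:env} bounds $\operatorname{ess\,sup}_h\|\nabla V_h\|_\infty$ by $\gamma$ times itself. Then $V_h$, $C_h$, and $r$ would be constant in $s$.
\item \emph{If the $W_h$ differ only by constants on a set of full measure, then $q_h=q$ and $\sum_{a\ge1}\pi_a(\cdot,h)\nabla q_a$ are the same for almost every $h$.} The first claim holds because $P_a-P_0$ annihilates constants. For the second, $K$ maps $h\mapsto\nabla V_h(s)$ to a constant. By injectivity this function is itself constant. Apply this at rational $s$ and use \eqref{eq:env}.
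\end{enumerate}

Now suppose that $\lambda^\circ(\cdot,h)$ is curl-free for almost every $h$. By stationarity, this holds on a set $\cH_0$ of full measure with $K(h,\cH_0)=1$ for all $h\in\cH_0$. The field is bounded and continuous in $s$. So on $\cH_0$ it is the gradient of the Lipschitz function $V^\circ_h(s)=\int_0^1\lambda^\circ(\tau s,h)\cdot s\,d\tau$. Define
\[
W^\circ_h=\int V^\circ_{h'}K(h,dh'),\quad Z_h=\delta W_h+\tg W^\circ_h,\quad C^\circ_{h,a}=(P_a-P_0)Z_h,\quad q^\circ_h=r^\circ+C^\circ_h .
\]
Each $C^\circ_h$ is analytic. For $h\in\cH_0$, equation \eqref{eq:lin} becomes
\begin{equation}\label{eq:envo}
\nabla V^\circ_h=\nabla P_0Z_h+\sum_{a\ge1}\pi_a\nabla q^\circ_{h,a}.
\end{equation}
For $C^1$ functions $u,v$, the distributional curl of $u\nabla v$ is $\nabla u\wedge\nabla v$. Therefore
\begin{equation}\label{eq:wedge}
\sum_{a\ge1}\nabla\pi_a(s,h)\wedge\nabla q^\circ_{h,a}(s)=0\qquad(s\in\R^d,\ h\in\cH_0).
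\end{equation}

For logit choice, $\pi_a\propto\exp(h_a+q_{h,a})$. With the convention that all coordinates indexed by action $0$ vanish, $\nabla\pi_a=\sum_b\pi_a\pi_b\nabla(q_{h,a}-q_{h,b})$. Hence
\begin{equation}\label{eq:logit}
\sum_{a\ge1}\nabla\pi_a\wedge X_a=\sum_{0\le a<b\le m}\pi_a\pi_b\,\nabla(q_{h,a}-q_{h,b})\wedge(X_a-X_b).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ex}}

\begin{proof}
Let $\varphi$ be the standard normal density and $\bar g=g*\varphi$, so that $P_ag=\bar g\circ F_a$. Gaussian convolution is injective on Lipschitz functions and fixes affine ones. It thus suffices to prove the conclusions for the analytic function $\bar g$.

(a) Here $\bar g$ is constant on the range of $F_1$, which has interior.

(b) Let $M_a=DF_a$. For almost every pair, $F_0(s^*)=F_1(s^*)$ at some $s^*$, $M_1$ is invertible, and no nonempty product of eigenvalues of $M_0M_1^{-1}$, with repetition, equals $1$. Suppose $\bar g$ is nonconstant. Let $p$ be its lowest nonconstant homogeneous Taylor term at $F_0(s^*)$. Then $p\circ M_1=p\circ M_0$. The eigenvalues of $p\mapsto p\circ M_0M_1^{-1}$ are the products just mentioned, so $p=0$, a contradiction.

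(c) Let $a^*$ be the action with the largest singular values in the support of $\beta$. Then $M_{a^*}$ is invertible. For $k\ge1$ let $N_k=\sup_s\|D^k\bar g(s)\|$, which is finite. Differentiating $k$ times gives
\[
|\beta_{a^*}|\,\sigma_{\min}(M_{a^*})^kN_k\le\sum_{a\ne a^*}|\beta_a|\,\sigma_{\max}(M_a)^kN_k .
\]
So $N_k=0$ for large $k$. Thus $\bar g$ is a Lipschitz polynomial, hence affine. If every contrast gives a constant, then $(M_1-M_0)^\top\nabla\bar g=0$. The matrix $M_1-M_0$ is invertible, so $\bar g$ is constant.

For the last claim, the policy is $\nabla G(h+q_h)$ for one strictly convex $G$. Equal policies give $h+C_h=h'+C_{h'}$. By Assumption~\ref{as:dyn}, $W_h-W_{h'}$ is constant. Hence $C_h=C_{h'}$ and $h=h'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curl}}

\begin{proof}
Work in the model that rationalizes $(\tilde r,\tg)$. Fix $t\ge1$, indices $i<j$, a function $\chi\in C_c^\infty(\R^d)$, and a bounded measurable $\kappa$. Set
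\[
w(x,\xi)=\kappa(x)\,\{\partial_j\chi(\xi)e_i-\partial_i\chi(\xi)e_j\}/\varphi(\xi).
\]
This field is bounded, and it is smooth and compactly supported in $\xi$. Since $\operatorname{div}_\xi(\varphi w)=0$, its flow $\Xi_\tau(x,\cdot)$ preserves $N(0,I)$.

Consider the strategy that follows $\alpha$ with $\xi_t$ replaced by $\xi_t'=\Xi_{-\tau}(x_t,\xi_t)$. The history $x_t$ is a function of $(s_0,\eta,\xi_1,\dots,\xi_{t-1})$. Replacing $\xi_t$ by $\xi'_t$ therefore preserves the joint law of $(s_0,\eta,\xi_1,\xi_2,\dots)$. After this change of variables, the actions and $\eta$ are the original ones. The states from date $t$ onward become
\[
s^\tau_t=F_{a_{t-1}}(s_{t-1})+\Xi_\tau(x_t,\xi_t),\qquad s^\tau_{k+1}=F_{a_k}(s^\tau_k)+\xi_{k+1}.
\]
In particular, $\E U$ is unchanged. By optimality, $\tau\mapsto\E\sum_{k\ge t}\tg^k\tilde r_{a_k}(s_k^\tau)$ is maximized at $0$.

The bounds on $w$, $DF$, and $\nabla\tilde r$ allow differentiation under the expectation. This gives $\E[w(x_t,\xi_t)\cdot\lambda_t]=0$. With $\bar\lambda(x,\xi)=\E[\lambda_t\mid x_t=x,\xi_t=\xi]$, it reads
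\[
\E\Big[\kappa(x_t)\int(\bar\lambda_i\,\partial_j\chi-\bar\lambda_j\,\partial_i\chi)(x_t,\xi)\,d\xi\Big]=0 .
\]
Let $\kappa$ vary, and let $\chi$ range over a countable family that is $C^1$-dense among the test functions on each ball. Then $\bar\lambda(x_t,\cdot)$ is curl-free almost surely. Given $x_t$, the state $s_t$ is a translate of $\xi_t$, which proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:obs}}

\begin{proof}
On $L^2(\nu)$ let $T_{s,a}f=\pi_a(s,\cdot)\,Kf$. Let $\cN$ be the closed subspace of all $f$ such that
\[
\int T_{s_1,a_1}\cdots T_{s_k,a_k}f\,d\nu=0\qquad\text{for all }k\ge0\text{ and all }s_1,a_1,\dots,s_k,a_k .
\]
The state transition densities are positive and do not involve the hidden state. By Bayes' rule, the hypothesis at $t=k+1$ gives
\[
\E\Big[g(h_{k+1})\prod_{j=1}^k\pi_{a_j}(s_j,h_j)\,\Big|\,s_0,a_0\Big]=0
\]
for all fixed $a_1,\dots,a_k$ and almost all fixed $s_1,\dots,s_k$. Average over $(s_0,a_0)$ and use continuity in the states. This shows that $g\in\cN$.

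The space $\cN$ is invariant under each $T_{s,a}$, and hence under $K=\sum_aT_{s,a}$. Moreover, $K\cN$ is dense in $\cN$. In finite dimensions this follows from injectivity. In the reversible case, if $f\in\cN$ is orthogonal to $K\cN$, then $Kf\in\cN\cap\cN^\perp$, so $f=0$.

Multiplication by $\pi_a(s,\cdot)$ maps $K\cN$ into $\cN$, so it maps $\cN$ into $\cN$. Hence $g$ is orthogonal to every finite product of these functions, including the empty product. The functions with rational $s$ form a countable family that separates points. They therefore generate the Borel $\sigma$-field of $\cH$. The monotone class theorem gives $g=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

\begin{proof}
Let $(\tilde r,\tg)\in\cI$, and let $\lambda^\circ$ solve \eqref{eq:lin} with $r^\circ=\tilde r$ and $\delta=0$. Lemma~\ref{lem:curl} is a statement about the observed law, so we may evaluate it in the true model. There $h_t$ and $s_t$ are independent given $x_t$, and
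\[
\E[\lambda_t\mid x_t,s_t=s]=\E[\lambda^\circ(s,h_t)\mid x_t].
\]
Apply Lemma~\ref{lem:obs} to $g(h)=\int(\lambda_i^\circ\partial_j\chi-\lambda_j^\circ\partial_i\chi)(s,h)\,ds$ for a countable dense family of $\chi$. It follows that $\lambda^\circ(\cdot,h)$ is curl-free for almost every $h$. Rigidity gives $\tilde r=cr+b$ and $c(\tg-\gamma)=0$. Since $\tilde r$ is nonconstant, $c\ne0$ and $\tg=\gamma$.

It remains to show that $c>0$. Let $(s_t')$ be the path obtained by keeping the actions and replacing $\xi_1$ with an independent copy. Put
\[
\Lambda(\tilde r)=\E\sum_t\gamma^t\{\tilde r_{a_t}(s_t)-\tilde r_{a_t}(s'_t)\}.
\]
This depends only on the observed law, and $\Lambda(\tilde r)=c\Lambda(r)$. As in the proof of Lemma~\ref{lem:curl}, it is the loss from giving the strategy an independent copy of $\xi_1$. That deviation is a mixture of feasible strategies, so $\Lambda(\tilde r)\ge0$ and $\Lambda(r)\ge0$.

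If $\Lambda(r)=0$, the deviation is optimal for the demonstrator. Her optimal action at date $1$ is almost surely unique because $G_h$ is differentiable. Thus $\pi(s_1,h_1)=\pi(s_1',h_1)$ almost surely. So $q_h$ is constant for almost every $h$, contrary to (F1). Hence $\Lambda(r)>0$ and $c>0$.
\end{proof}

\section{Generic Rewards}

\subsection{Proof of Lemma~\ref{lem:free}}

\begin{proof}
First let $k<\infty$. Call $r$ \emph{rough at} $s^*$ if no nontrivial linear combination $u$ of the derivatives $\partial^\alpha r_a$, $|\alpha|=k$, satisfies $u(s)-u(s^*)=O(|s-s^*|)$.

\emph{Roughness on a dense set implies freeness.} Let $\Phi(j^2r)=0$ on an open set. Shrink the sets so that $\Phi$ is defined on a box and the equation holds over the box's $s$-projection.

Suppose that $\Phi$ involves derivatives only up to order $j\le2$. Write $\Phi_{a,\alpha}$, $|\alpha|=j$, for its partial derivatives in the variables of order $j$. Applying $\partial_1^{k-j}$ to the equation gives
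\[
\sum_{a,\,|\alpha|=j}\Phi_{a,\alpha}(j^2r)\,\partial^{\alpha+(k-j)e_1}r_a\in C^1 .
\]
The coefficients are $C^1$, so freezing them at $s^*$ changes the sum by $O(|s-s^*|)$. They therefore vanish at each rough point, and by continuity everywhere. Repeating the argument, all derivatives of $\Phi$ in the variables of order $j$ vanish along $j^2r$. By analyticity, the equation persists when those variables are replaced by any constants in the box. Doing this for $j=2,1,0$ in turn gives $\Phi\equiv0$.

\emph{Roughness is generic.} Let $r^\dagger_a(s)=|s-s^*|^{k+\theta_a}$ near $s^*$, with distinct $\theta_a\in(0,1)$. Away from the origin, the Fourier transform of $|s|^{k+\theta}$ is a nonzero multiple of a power of the norm. So a nontrivial combination of its $k$th derivatives is nonzero, and it is homogeneous of degree $\theta$. Since the degrees $\theta_a$ are distinct and less than one, $r^\dagger$ is rough at $s^*$.

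Roughness at $s^*$ says that a linear map is injective. This map sends coefficient vectors to continuous functions modulo those that are Lipschitz at $s^*$. For $r+\tau r^\dagger$ it has the form $A+\tau A^\dagger$. If $A^\dagger$ is injective, so is $A+\tau A^\dagger$ for all but finitely many $\tau$. Thus the rewards rough at $s^*$ are dense.

They also form a $G_\delta$ set. Indeed, for each $N$, the set where some unit coefficient vector gives $|u(s)-u(s^*)|\le N|s-s^*|$ for all $s$ is closed. Intersect over rational $s^*$ to get the first claim. Any $r^\dagger$ in this intersection gives the second.

\emph{The case $k=\infty$.} Fix a rational ball $B$, a rational polydisc, and an integer $N$. Consider the rewards for which $j^2r(B)$ lies in the closed polydisc of half the radius and in the zero set of some $\Phi$. Here $\Phi$ must be holomorphic on the polydisc, bounded by $N$, and of modulus at least $1$ somewhere on the smaller polydisc. By Montel's theorem, this set of rewards is closed in $\cC^2$. It contains no free reward, and every nonfree reward lies in one of these countably many sets.

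For any finite $k\ge3$, a smooth reward can be moved out of such a set by a $\cC^k$-small perturbation. The perturbation can be cut off away from $B$ and then mollified. So each set is nowhere dense in $\cC^\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}

\begin{proof}
Suppose $\lambda^\circ(\cdot,h)$ is curl-free for almost every $h$, and use the notation of Appendix~\ref{app:facts}. Let $v\in\R^m$ and $p\in\R^{m\times d}$ be variables standing for $r$ and $\nabla r$.

\emph{Step 1: solving for $\nabla r^\circ$.}
The matrix $\nabla\pi(s,h)$ is the value at $(s,r(s),\nabla r(s))$ of the analytic function
\[
\nabla^2G_h(v+C_h(s))\,(p+\nabla C_h(s)).
\]
By \eqref{eq:rank}, we can select $md$ scalar equations from \eqref{eq:wedge} that determine $\nabla r^\circ$ at some state $s^*$. Their determinant is a nonzero analytic function of $(s,v,p)$. Since $r$ is free, it is nonzero along $r$ on a dense set $S_0$ of states. By Cramer's rule,
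\[
\nabla r^\circ(s)=\Psi(s,r(s),\nabla r(s))\qquad\text{near }s^*,
\]
with $\Psi$ analytic on a box. In particular, $r^\circ$ is $C^2$ near $s^*$.

\emph{Step 2: $\Psi$ is a total derivative.}
The Hessian of $r^\circ_a$ is symmetric. By freeness, the expression
\begin{equation}\label{eq:sym}
\partial_{s_j}\Psi_{ai}+\sum_b\partial_{v_b}\Psi_{ai}\,p_{bj}+\sum_{b,k}\partial_{p_{bk}}\Psi_{ai}\,S^b_{kj}
\end{equation}
is symmetric in $(i,j)$ throughout the box, for all symmetric matrices $S^1,\dots,S^m$.

A matrix whose product with every symmetric matrix is symmetric must be scalar. Thus $\partial_{p_{bk}}\Psi_{ai}=L_{ab}\,1\{i=k\}$ for some functions $L_{ab}$. Given $k$, choose $i\ne k$, which is possible since $d\ge2$. Then
\[
\partial_{p_{b'k}}L_{ab}=\partial_{p_{bi}}\partial_{p_{b'k}}\Psi_{ai}=0 .
\]
Therefore $\Psi=l(s,v)+L(s,v)\,p$.

Let $\Theta_a=\sum_il_{ai}\,ds_i+\sum_bL_{ab}\,dv_b$, a one-form on $(s,v)$-space. Setting $S=0$ in \eqref{eq:sym} shows that $d\Theta_a$ vanishes on the subspace $\{(z,pz):z\in\R^d\}$. This identity is polynomial in $p$, so it holds for every $p$. Any two vectors with independent $s$-components lie in one such subspace. Hence a two-form that vanishes on all of them is zero. So $\Theta_a=dR_a$ for an analytic map $R(s,v)$, with $\partial_sR=l$ and $\partial_vR=L$.

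\emph{Step 3: each hidden state has a link function.}
Fix $h\in\cH_0$ and substitute $\Psi$ into \eqref{eq:wedge}. By freeness, the identity holds for all $(s,v,p)$ in the box. By the argument just given,
\[
\sum_ad\big[\partial_aG_h(v+C_h(s))\big]\wedge d\big[R_a(s,v)+C^\circ_{h,a}(s)\big]=0
\]
as a two-form in $(s,v)$.

Use the coordinates $(s,y)$ with $y=v+C_h(s)$, and write $g_h(s,y)=R+C_h^\circ$. The $dy\wedge ds$ components give $\nabla^2G_h(y)\,\partial_sg_h=0$, so $\partial_sg_h=0$. The $dy\wedge dy$ components show that $\nabla^2G_h(y)\,\partial_yg_h$ is symmetric. Since $\partial_yg_h=L$, we obtain
\begin{equation}\label{eq:link}
l+\nabla C^\circ_h=L\,\nabla C_h,\qquad \nabla^2G_h(y)\,L\ \text{is symmetric},
\end{equation}
and $L$ is locally a function of $y$ alone.

\emph{Step 4: comparing hidden states.}
There are $h',h''\in\cH_0$ such that $W_{h''}-W_{h'}$ is nonconstant. Otherwise $q_h=q$ for all $h\in\cH_0$. The second identity in \eqref{eq:env} would then force $\nabla q=0$ on $S_0$, contrary to (F1). Being bounded, $W_{h''}-W_{h'}$ is not affine.

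Use the coordinates $(s,y)$ associated with $h'$, on a small product of balls. Subtracting two instances of \eqref{eq:link} gives
\begin{equation}\label{eq:diff}
\nabla(C_h^\circ-C_{h'}^\circ)(s)=L(y)\,\nabla(C_h-C_{h'})(s)\qquad(h\in\cH_0).
\end{equation}
The columns of $\nabla(C_{h''}-C_{h'})(s)$ span $\R^m$ as $s$ ranges over the ball. If not, some contrast would make $P^\beta(W_{h''}-W_{h'})$ constant on the ball, and so everywhere. This contradicts Assumption~\ref{as:dyn}. The left side of \eqref{eq:diff} does not involve $y$, so $L$ is constant. By analyticity, \eqref{eq:diff} holds on all of $\R^d$.

By \eqref{eq:link}, $L$ is self-adjoint for a positive definite form, so it is diagonalizable over $\R$. Multiply \eqref{eq:diff} by a left eigenvector with eigenvalue $c$. Assumption~\ref{as:dyn} shows that
\[
Z_{h''}-Z_{h'}-c\gamma(W_{h''}-W_{h'})
\]
is affine. This can hold for only one value of $c$, so $L=cI$. Now \eqref{eq:diff} and the second part of Assumption~\ref{as:dyn} give
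\begin{equation}\label{eq:Z}
\nabla Z_h=c\gamma\nabla W_h+\nabla\psi\qquad(h\in\cH_0),
\end{equation}
where $\psi=Z_{h'}-c\gamma W_{h'}$ is Lipschitz.

\emph{Step 5: the Bellman equation.}
By \eqref{eq:Z}, the vectors
\[
X_a=\nabla(q^\circ_{h,a}-cq_{h,a})=\nabla\{r^\circ_a-cr_a+(P_a-P_0)\psi\}
\]
do not depend on $h$. By \eqref{eq:env} and \eqref{eq:wedge}, $\sum_a\nabla\pi_a\wedge X_a=0$ for every $h\in\cH_0$. So $X=0$ on $S_0$, and by continuity everywhere.

Comparing \eqref{eq:envo} with \eqref{eq:env} gives $\nabla V^\circ_h=c\nabla V_h+\nabla P_0\psi$. Hence $\nabla W^\circ_h=c\nabla W_h+\nabla P_0\psi$. Substituting into the definition of $Z_h$ and using \eqref{eq:Z} yields
\[
\{\delta+c(\tg-\gamma)\}\nabla W_h=\nabla\psi-\tg\nabla P_0\psi .
\]
Taking $h=h'$ and $h=h''$ shows that $\delta+c(\tg-\gamma)=0$. Then $\|\nabla\psi\|_\infty\le\tg\|\nabla\psi\|_\infty$, so $\psi$ is constant. Since $X=0$, $r^\circ-cr$ is constant. The model is rigid, and Lemma~\ref{lem:rigid} gives \eqref{eq:goal}.
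\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
(a) If $\nu$ is a point mass, behavior is Markov and \eqref{eq:goal} fails by Section~\ref{sec:markov}. Conversely, let behavior be Markov with policy $\bar\pi$. Apply Lemma~\ref{lem:obs} to $\pi_1(s,\cdot)-\bar\pi_1(s)$ for almost every $s$. Then almost all hidden states share one policy, so $\nu$ is a point mass.

It remains to show that $\nu$ is a point mass if \eqref{eq:rank} fails at every state. Here $\nabla\pi_1=G_h''\nabla q_h$ with $G_h''>0$. Using rational states and continuity, we get $\nabla q_h\wedge\nabla q_{h'}\equiv0$ for all $h,h'$ in a set of full measure. By freeness,
\[
(p+\nabla C_h)\wedge\nabla(C_{h'}-C_h)=0\qquad\text{for every }p .
\]
Thus $C_h-C_{h'}$ is constant, and so is $W_h-W_{h'}$ by Assumption~\ref{as:dyn}. By (F2), $\pi_1(\cdot,h)\nabla q$ is the same for almost every $h$. Freeness makes $\nabla q$ nonzero on a dense set. So almost all hidden states share one policy.

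(b) We verify \eqref{eq:rank}. Here $W_h=V_h$ is continuous in $h$. The premise of \eqref{eq:rank} therefore extends to all $h\in\R^m$.

Let $V^a=(I-\gamma P_a)^{-1}r_a$. Send $h$ to infinity along a ray on which action $a$ has the strictly largest intercept and $b$ the strictly second largest. Then $G_h(y)\to y_a$ locally uniformly, so $V_h\to V^a$ uniformly. Divide \eqref{eq:logit} by $\pi_a\pi_b$ and pass to the limit. This gives
\[
z^a\wedge(X_a-X_b)=0,\qquad z^a=\nabla\{r_a-r_b+\gamma(P_a-P_b)V^a\}.
\]
Exchanging the roles of $a$ and $b$ gives the same equation for $z^b$, defined with $V^b$ in place of $V^a$.

The bounded function $V^a-V^b$ equals $r_a-r_b$ plus an analytic function, so it is nonconstant. By Assumption~\ref{as:dyn}, the analytic field $z^a-z^b$ is not identically zero. By freeness, $z^a\wedge z^b\ne0$ on a dense open set. At a state lying in these sets for all pairs, $X_a=X_b$ for all $a,b$. Since $X_0=0$, this proves \eqref{eq:rank}.
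\end{proof}

\section{Autoregressive Tastes}

\subsection{Technical Lemmas}

We use the following form of Borel's theorem; see \citep[Chapter~1]{yang03}.

\begin{lemma}[Borel]\label{lem:borel}
Let $f_1,\dots,f_k$ be entire functions of finite order on $\mathbb C$. Let $g_1,\dots,g_k$ be entire functions such that no difference $g_i-g_j$, $i\ne j$, is a polynomial. If $\sum_jf_je^{g_j}\equiv0$, then every $f_j\equiv0$.
\end{lemma}

\begin{lemma}[Parallel edges]\label{lem:parallel}
Let $u,u^\circ:B\to\R^m$ be $C^1$ on a connected open set $B$, and put $u_0=u_0^\circ=0$. Suppose that $\nabla u$ has rank at least two on $B$ and that $\nabla(u_a-u_b)\wedge\nabla(u^\circ_a-u^\circ_b)=0$ for all $a,b$. Then $\nabla u^\circ=c\nabla u$ for a constant $c$.
\end{lemma}

\begin{proof}
At a fixed point write $z_a=\nabla u_a$ and $z_a^\circ=\nabla u_a^\circ$. Relabel so that $z_1\wedge z_2\ne0$. The pairs $(0,1)$ and $(0,2)$ give $z_1^\circ=c_1z_1$ and $z_2^\circ=c_2z_2$. The pair $(1,2)$ gives $c_1=c_2=c$. For any other $a$, the vector $z_a^\circ-cz_a$ has zero wedge product with $z_a$, $z_a-z_1$, and $z_a-z_2$. These span at least two dimensions, so $z^\circ_a=cz_a$.

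Thus $\nabla u^\circ=c(s)\nabla u$. Take local $C^1$ coordinates that begin with $u_1,u_2$. Then $u_1^\circ$ depends on $u_1$ alone, and so does its derivative $c$. Likewise $c$ depends on $u_2$ alone. Hence $c$ is locally constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ar}}

\begin{proof}
The chain is reversible, and $K$ has a Hermite eigenbasis with eigenvalues $\varrho^k\ne0$. With Lemma~\ref{lem:ex}, this gives Assumption~\ref{as:hid}.

Suppose $\lambda^\circ(\cdot,h)$ is curl-free for almost every $h$. Since $K(h,\cdot)\ll\nu$ for every $h$, the functions $Z_h$ and $q_h^\circ$ are defined for every $h$. For bounded measurable $f$, the function $Kf$ extends to an entire function with
\[
|Kf(z)|\le\|f\|_\infty\exp(A|\operatorname{Im}z|^2)
\]
for a constant $A$. For fixed $s$, the entries of $C_h(s)$, $\nabla C_h(s)$, and $\nabla C^\circ_h(s)$ have this form. They are therefore entire in $h$, of order at most two, and bounded for real $h$. In particular, \eqref{eq:wedge} holds for all $h$.

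\emph{Step 1: separating the pairs of actions.}
Some difference $W_{h''}-W_{h'}$ is nonconstant. Otherwise (F2) applies. The vector $\pi(s,h)$ then ranges over the whole open simplex, which forces $\nabla q=0$, contrary to (F1).

By Assumption~\ref{as:dyn}, $P^\beta(W_{h''}-W_{h'})$ is a nonconstant analytic function for every contrast $\beta$. Consider the finitely many contrasts $e_a+e_b-e_{a'}-e_{b'}$ with $\{a,b\}\ne\{a',b'\}$. For $s$ in a dense open set, $h\mapsto P^\beta W_h(s)$ is nonconstant for each of them.

Fix such an $s$ and any $h$. Choose a line through $h$ on which all these functions are nonconstant; a generic direction works. They are bounded on the real line, so none is a polynomial there. By \eqref{eq:wedge} and \eqref{eq:logit},
\[
\sum_{a<b}\exp(h_a+h_b+q_{h,a}+q_{h,b})\;\nabla(q_{h,a}-q_{h,b})\wedge\nabla(q^\circ_{h,a}-q^\circ_{h,b})=0
\]
on the line, and hence on its complexification. Any two exponents differ by an affine function plus $\gamma P^\beta W_h(s)$, which is not a polynomial. Apply Lemma~\ref{lem:borel} to each matrix entry and use continuity in $s$. This gives
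\begin{equation}\label{eq:pairs}
\nabla(q_{h,a}-q_{h,b})\wedge\nabla(q^\circ_{h,a}-q^\circ_{h,b})=0\qquad\text{for all }s,h,a,b .
\end{equation}

\emph{Step 2: the reward.}
Call a bounded function of $h$ \emph{negligible} if it tends to zero as $\max_{a\ge1}h_a\to-\infty$. Since $\varrho>0$, $K$ preserves negligibility, by dominated convergence. So if $f\ge0$ is bounded and $f\le f_0+\theta Kf$, with $f_0$ negligible and $0\le\theta<1$, then $f$ is negligible.

The $q_h$ are uniformly bounded. Hence $\|G_h(q_h)\|_\infty$ and $\|\pi_a(\cdot,h)\|_\infty$, $a\ge1$, are negligible. Applying the observation to \eqref{eq:bellman} shows that $\|V_h\|_\infty$ is negligible. So are $\|W_h\|_\infty$ and $\|\nabla P_aW_h\|_\infty$. Applying it to \eqref{eq:lin}, where $r_0^\circ=0$, shows that $\|\lambda^\circ(\cdot,h)\|_\infty$ is negligible.

In this limit, therefore, $\nabla q_h\to\nabla r$ and $\nabla q_h^\circ\to\nabla r^\circ$ uniformly in $s$. By \eqref{eq:pairs}, condition (i), and Lemma~\ref{lem:parallel}, $r^\circ-cr$ is constant for some $c$. Together with the first paragraph of Appendix~\ref{app:rigid}, this proves the claim made under (i) alone.

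\emph{Step 3: the discount factor.}
The field $\lambda^\circ-c\nabla V$ is curl-free. It solves \eqref{eq:lin} with zero reward and with $\delta+c(\tg-\gamma)$ in place of $\delta$. We may thus assume $r^\circ=0$, and we must show that $\delta=0$.

Let $B$ be a ball whose closure lies in the open set of condition (i). When all $h_a$ are sufficiently negative, $\nabla q_h$ has rank at least two on $B$. For these $h$, Lemma~\ref{lem:parallel} gives
\[
\nabla C_h^\circ=c_B(h)\,(\nabla r+\nabla C_h)\qquad\text{on }B.
\]
If $c_B(h)\ne0$ for one such $h$, then $\nabla r_a=\nabla(P_a-P_0)\psi$ on $B$, with $\psi=Z_h/c_B(h)-\gamma W_h$.

Suppose this happened for every such ball. The analytic fields from overlapping balls would coincide. By connectedness and density, one $\psi$ would then work on all of $\R^d$, contrary to (ii).

So for some $B$ we have $\nabla C^\circ_h=0$ on $B$ for an open set of $h$. By analyticity in $s$ and in $h$, it vanishes for all $s$ and $h$. Assumption~\ref{as:dyn} makes every $Z_h$ constant. Then $\nabla V_h^\circ=0$ by \eqref{eq:envo}, so $\delta\nabla W_h=\nabla Z_h=0$ for every $h$. Some $W_h$ is nonconstant, so $\delta=0$. The model is rigid, and Lemma~\ref{lem:rigid} gives \eqref{eq:goal}.
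\end{proof}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\begin{proof}
\emph{Zeros of $M$.}
With $\bar\lambda$ as in the proof of Lemma~\ref{lem:curl},
\[
M_t(\omega)=-\E\Big[e^{i\omega_x\cdot x_t}\int\nabla\big(e^{i\omega_\xi\cdot\xi}\varphi(\xi)\big)\wedge\bar\lambda(x_t,\xi)\,d\xi\Big].
\]
This vanishes if $\bar\lambda(x_t,\cdot)$ is curl-free. Conversely, for $\chi\in C_c^\infty$, the ratio $\chi/\varphi$ is the Fourier integral of a Schwartz function. By Fourier uniqueness in $x_t$, $M_t=0$ then implies that $\bar\lambda(x_t,\cdot)$ is curl-free almost surely.

As in Appendix~\ref{app:rigid}, rigidity shows that any zero of $M$ has $\tilde r=cr+b$ and $c(\tg-\gamma)=0$. Given the normalization, $(r^\star,\gamma)$ is the only zero in $\cR\times\Gamma$.

\emph{Uniform error.}
Let $\Delta=\sup_{\cR\times\Gamma}\|\hat M-M\|$ and $\bar\gamma=\max\Gamma$. Then $\|M(\hat r,\hat\gamma)\|\le2\Delta$. There are three sources of error. Below, $A$ denotes constants that do not depend on $n$ or $T$.

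First, replace $F$ by $\hat F$. Telescoping the products of Jacobians shows that one trajectory's contribution at $(t,\omega)$ changes by at most
\[
A\,\epsilon_F\,(1+|\omega_\xi|)^2(1+|\xi_t|)\sum_{j\ge-1}\bar\gamma^{\,j}(1+|s_{t+j}|).
\]
Since $\E|s_t|^2\le A(1+t)^2$, this contributes $O_P(\epsilon_F)$ to $\Delta$.

Second, truncation at $T$ contributes in expectation at most
\[
A\sum_{t\ge1}2^{-t/2}\,\bar\gamma^{\max(T-t+1,\,0)}\le A\vartheta^T
\]
for any fixed $\vartheta\in(\max\{\bar\gamma,2^{-1/2}\},1)$.

Third, consider the untruncated sample moment with the true $F$. It is a power series in $\tg$. Each coefficient is an average of $n$ i.i.d.\ Hilbert-space elements with second moment at most $A\|\tilde r\|_{\cC^1}^2$. For fixed $\tilde r$, its expected deviation from $M$, uniformly over $\Gamma$, is thus at most $An^{-1/2}$. By linearity, the same rate holds uniformly over a bounded finite-dimensional class. For compact $\cR$ the deviation is $o_P(1)$ by a finite net, because the moment is Lipschitz in $\tilde r$ with an integrable constant.

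\emph{Conclusion.}
The map $M$ is continuous and has a unique zero on the compact set $\cR\times\Gamma$. This proves (a).

For (b), $M$ is smooth on the product of the affine hull of $\cR$ with $(0,1)$. Differentiate \eqref{eq:costate} at $(r^\star,\gamma)$ in a direction $(r^\circ,\dot\gamma)$. The conditional mean of the derivative solves \eqref{eq:lin} with $\tg=\gamma$ and $\delta=c_0\dot\gamma$. If the derivative of $M$ vanishes, this field is curl-free for almost every $h$, by the argument above. Rigidity gives $\dot\gamma=0$ and $r^\circ=cr^\star+b$. The constraints $r^\circ(0)=0$ and $\ell(r^\circ)=0$ then give $r^\circ=0$.

The derivative of $M$ at its unique zero is therefore injective. By compactness, there is a $\kappa>0$ such that
\[
\|M(\tilde r,\tg)\|\ge\kappa\big(\|\tilde r-r^\star\|_{\cC^1}+|\tg-\gamma|\big)\qquad\text{on }\cR\times\Gamma .
\]
The estimation error is at most $2\Delta/\kappa$, which proves (b).
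\end{proof}

\end{document}
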